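\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Kn}{\mathrm{Kn}}

\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}

\title[A short proof of weighted $L^2$ stability for the BGK model]{A Short Proof of the Weighted $L^2$ Stability Estimate for the BGK model via Collision invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
While a small $L^2$ residual does not make an approximate solution of the Bhatnagar--Gross--Krook (BGK) model accurate, Ko, Son, Cho and Lee have shown that a small velocity-weighted residual does. We give a short, self-contained proof of their stability theorem for the full class of weights. Specifically, we test the conservation laws against the logarithm of the ratio of the two local Maxwellians. This function lies in the five-dimensional space of collision invariants, so one chain of inequalities controls the nonlinear term. No derivative of the Maxwellian is estimated, and no difference of densities, bulk velocities or temperatures appears.
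\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A gas far from equilibrium is described by a distribution function of time, position and velocity. In the Bhatnagar--Gross--Krook (BGK) model~\cite{bgk}, this function is transported freely while it relaxes to the Maxwellian with the same mass, momentum and energy. Grids in six phase-space dimensions are expensive, which has made Physics-Informed Neural Networks (PINNs)~\cite{raissi} an attractive solver for the model~\cite{oh}.

A PINN is trained on residuals, so its accuracy rests on a stability estimate for the equation~\cite{deryck}, and the usual $L^2$ norm does not always provide one~\cite{wang}. For the BGK model, Ko, Son, Cho and Lee~\cite{kscl} exhibited approximations whose $L^2$ residuals tend to zero although their errors do not. Their main theorem~\cite[Theorem~5]{kscl} shows that a suitable velocity weight $w(v)$ restores stability.

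The nonlinear step in that theorem is to compare the Maxwellians $\Mx[f]$ and $\Mx[\tilde f]$ of the exact and the approximate solution. Lipschitz bounds of this kind go back to Perthame and Pulvirenti~\cite{pp}. The version in~\cite{kscl}, attributed there to Yun~\cite{yun}, is obtained and applied in three stages. The derivatives of the Maxwellian in density, bulk velocity and temperature are bounded by a Gaussian. The differences of these three fields are then expanded and estimated one after another. Finally, the resulting pointwise bound is converted into a weighted $L^2$ bound. Differentiation in the macroscopic fields also underlies recent Lipschitz estimates for related models~\cite{parkyun}. Yet none of these fields occurs in the final inequality, which suggests the following question:
\begin{center}
\textbf{``Can two local Maxwellians be compared without comparing their macroscopic fields?''}
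\end{center}

In this paper, we show that they can. The function $p=\log(\Mx[f]/\Mx[\tilde f])$ is a linear combination of $1$, $v$ and $|v|^2$, so the conservation laws give
\begin{equation}\label{eq:key}
    \int_{\R^3}\big(\Mx[f]-\Mx[\tilde f]\big)\,p\,dv=\int_{\R^3}(f-\tilde f)\,p\,dv .
\end{equation}
The left side dominates the square of a norm of $p$, whereas the right side is linear in $p$. Since $p$ ranges over a finite-dimensional space, the choice of norm is immaterial. Hence $f-\tilde f$ controls $p$, and $p$ controls $\Mx[f]-\Mx[\tilde f]$.

The ingredients of this argument are classical. The proof of the $H$-theorem uses the fact that $\log\Mx[f]$ is a collision invariant, and the left side of~\eqref{eq:key} is the divergence of Jeffreys~\cite{jeffreys}. Its positivity expresses the convex duality between moments and exponents behind Levermore's closures~\cite{levermore} and Mieussens' discrete equilibria~\cite{mieussens}. For bounded velocity sets, that duality is quantified through Hessian bounds in~\cite[Section~4.3]{afg}. We have not seen~\eqref{eq:key} used in place of the Lipschitz computation for the BGK model. The remaining, linear part of our proof is the energy method of~\cite{kscl}, including its factorization of the boundary flux, which we carry out at fixed velocity.

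The resulting proof has the following features:
\begin{itemize}
    \item All three stages above are replaced by the single chain~\eqref{eq:chain}. There, the two hypotheses on $w$ serve only to make two norms on a five-dimensional space finite.
    \item The energy estimate comes from integrating one pointwise inequality. It shows that the weighted error is finite, so this need not be known beforehand.
    \item Nothing is given up. The ansatz space, the weights and the residual terms are those of~\cite{kscl}, and no lemma from that paper or from the theory of the BGK model is invoked.
\end{itemize}

\section{Preliminaries}

\subsection{The BGK Model and Its Collision Invariants}
For $\rho,T>0$ and $u\in\R^3$, write
\[
    \Mx_{(\rho,u,T)}(v)=\frac{\rho}{(2\pi T)^{3/2}}\,e^{-\frac{|v-u|^2}{2T}} .
\]
Let $L^1_2=L^1(\R^3;(1+|v|^2)\,dv)$. A nonzero function $0\le h\in L^1_2$ has the macroscopic fields
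\[
    \rho_h=\int_{\R^3}h\,dv,\qquad
    u_h=\frac1{\rho_h}\int_{\R^3}v\,h\,dv,\qquad
    T_h=\frac1{3\rho_h}\int_{\R^3}|v-u_h|^2h\,dv,
\]
and the local Maxwellian $\Mx[h]=\Mx_{(\rho_h,u_h,T_h)}$. On $\Omega=[0,1]^3$, with periodic boundary conditions, the BGK problem reads
\begin{equation}\label{eq:bgk}
    \partial_tf+v\cdot\nabla_xf=\Mx[f]-f\quad\text{in }(0,\mathcal T)\times\Omega\times\R^3,
    \qquad f|_{t=0}=f_0 .
\end{equation}
As in~\cite[Section~4]{kscl}, the Knudsen number is normalized to one. Remark~\ref{rem:kn} covers other values.

We denote the space of collision invariants by
\[
    \mathcal P=\operatorname{span}\{1,v_1,v_2,v_3,|v|^2\}.
\]
By its definition, $\Mx[h]$ is the exponential of an element of $\mathcal P$ and has the same mass, momentum and energy as $h$. That is,
\begin{equation}\label{eq:two_facts}
    \log\Mx[h]\in\mathcal P,\qquad
    \int_{\R^3}\Mx[h]\,p\,dv=\int_{\R^3}h\,p\,dv\quad\text{for all }p\in\mathcal P .
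\end{equation}

\subsection{Residuals of Physics-Informed Neural Networks}
The failure of an approximation $\tilde f$ to solve~\eqref{eq:bgk} is recorded by
\begin{align*}
    \Res_{pde}&=\partial_t\tilde f+v\cdot\nabla_x\tilde f-\big(\Mx[\tilde f]-\tilde f\big),\\
    \Res_{bc,i}&=\tilde f|_{x_i=1}-\tilde f|_{x_i=0},\qquad i=1,2,3,\\
    \Res_{ini}&=\tilde f|_{t=0}-f_0 .
\end{align*}
It will not matter whether $\tilde f$ is produced by a network. We write $\hat x_i\in[0,1]^2$ for the coordinates along the faces $x_i=0$ and $x_i=1$, and we list the variables of integration as subscripts of each norm.

\section{Stability Analysis via Collision Invariants}\label{sec:stability}

We begin with the class of functions introduced in~\cite{kscl}.

\begin{definition}[Ansatz Space]\label{def:ansatz}
Given positive constants $M=(C_{\rho,\min},C_{\rho,\max},C_{u,\max},C_{T,\min},C_{T,\max},C_\infty)$, set
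\[
    K=[C_{\rho,\min},C_{\rho,\max}]\times\{u\in\R^3:|u|\le C_{u,\max}\}\times[C_{T,\min},C_{T,\max}].
\]
The space $\mathcal X_M$ consists of the non-negative $f\in C^1([0,\mathcal T]\times\Omega;L^1_2\cap L^2_v)$ such that, at every $(t,x)$,
\[
    (\rho_f,u_f,T_f)\in K\qquad\text{and}\qquad\|f(t,x,\cdot)\|_{L^2_v}\le C_\infty .
\]
\end{definition}

The last bound is written with an essential supremum in~\cite{kscl}, which is equivalent by continuity. Throughout, the weight $w(v)\ge1$ satisfies
\begin{equation}\label{eq:weight}
    \int_{\R^3}\frac{(1+|v|^2)^2}{w(v)^2}\,dv<\infty
    \quad\text{and}\quad
    \int_{\R^3}w(v)^2e^{-2c|v|^2}\,dv<\infty
    \quad\text{for some }0<c<\frac1{2C_{T,\max}} .
\end{equation}
In~\cite{kscl}, the exponent $c$ is an unspecified constant $c_M$. Remark~\ref{rem:cM} checks that every possible value of $c_M$ lies in the range above.

Let $m_-(v)$ and $m_+(v)$ be the minimum and the maximum of $\Mx_{(\rho,u,T)}(v)$ over the compact set $K$. Then
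\[
    0<m_-(v)\le m_+(v)\le\frac{C_{\rho,\max}}{(2\pi C_{T,\min})^{3/2}}
    \exp\Big(-\frac{|v|^2-2C_{u,\max}|v|}{2C_{T,\max}}\Big),
\]
so $(1+|v|^2)\,m_+$ is bounded by a multiple of $e^{-c|v|^2}$. Thus~\eqref{eq:weight} gives
\begin{equation}\label{eq:finite}
    p/w\in L^2_v\qquad\text{and}\qquad w\,m_+\,p\in L^2_v\qquad\text{for all }p\in\mathcal P .
\end{equation}
With these two envelopes in hand, we can compare the Maxwellians directly in the weighted norm.

\begin{lemma}[Weighted Lipschitz bound]\label{lem:lip}
There is a constant $A$, depending only on $M$ and $w$, such that all $f,\tilde f\in\mathcal X_M$ satisfy, at every $(t,x)$,
\[
    \big\|w\big(\Mx[f]-\Mx[\tilde f]\big)\big\|_{L^2_v}\le A\,\|w(f-\tilde f)\|_{L^2_v}.
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for the $L^2_v$ norm. By~\eqref{eq:finite}, the quantities $\|p/w\|$, $\|wm_+p\|$ and $\|\sqrt{m_-}\,p\|$ are norms on the finite-dimensional space $\mathcal P$. They are therefore equivalent, and for some $A=A(M,w)$,
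\begin{equation}\label{eq:A}
    \|wm_+p\|\,\|p/w\|\le A\int_{\R^3}m_-\,p^2\,dv\qquad\text{for all }p\in\mathcal P .
\end{equation}
Fix $(t,x)$ and put $g=f-\tilde f$, $D=\Mx[f]-\Mx[\tilde f]$ and $p=\log\Mx[f]-\log\Mx[\tilde f]\in\mathcal P$. Since $e^a-e^b=\xi\,(a-b)$ for some $\xi$ between $e^a$ and $e^b$, we have $|D|\le m_+|p|$ and $m_-p^2\le Dp$. Hence, by~\eqref{eq:A}, \eqref{eq:two_facts} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chain}
    \|wD\|\,\|p/w\|
    \le A\int_{\R^3}m_-\,p^2\,dv
    \le A\int_{\R^3}D\,p\,dv
    = A\int_{\R^3}g\,p\,dv
    \le A\,\|wg\|\,\|p/w\| .
\end{equation}
If $p=0$, then $D=0$. Otherwise, divide by $\|p/w\|$.
\end{proof}

The nonlinearity is now under control, and we turn to the main theorem of~\cite{kscl}.

\begin{theorem}[Stability Estimate]\label{thm:main}
Let $f\in\mathcal X_M$ solve~\eqref{eq:bgk}, let $\tilde f\in\mathcal X_M$, and let $w\ge1$ satisfy~\eqref{eq:weight}. Then, for every $t\in[0,\mathcal T]$,
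\begin{equation}\label{eq:main}
\begin{split}
    \|w(f-\tilde f)(t)\|_{L^2_{x,v}}^2\le C_*\bigg(&\|w\,\Res_{ini}\|_{L^2_{x,v}}^2
    +\int_0^t\|w\,\Res_{pde}(s)\|_{L^2_{x,v}}^2\,ds\\
    &+\sum_{i=1}^3\Big(\int_0^t\|v_iw^2\,\Res_{bc,i}(s)\|_{L^2_{\hat x_i,v}}^2\,ds\Big)^{1/2}\bigg),
\end{split}
\end{equation}
where $C_*=\max(1,4C_\infty\sqrt{\mathcal T})\,e^{A^2\mathcal T}$ depends only on $\mathcal T$, $M$ and $w$.
\end{theorem}
\begin{proof}
With $g$ and $D$ as above, $(\partial_t+v\cdot\nabla_x)g=D-g-\Res_{pde}$. Therefore
\begin{equation}\label{eq:pointwise}
    (\partial_t+v\cdot\nabla_x)\,g^2=(2gD-g^2)+(-2g\,\Res_{pde}-g^2)\le D^2+\Res_{pde}^2 .
\end{equation}
As $g$ is $C^1$ with values in $L^2_v$, its square is $C^1$ with values in $L^1_v$. We may thus integrate~\eqref{eq:pointwise} over $(0,t)\times\Omega$ for almost every $v$. Since $f$ is periodic,
\[
    g^2|_{x_i=1}-g^2|_{x_i=0}=-\Res_{bc,i}\,S_i,\qquad\text{where}\quad S_i=g|_{x_i=1}+g|_{x_i=0},\quad\|S_i\|_{L^2_v}\le4C_\infty .
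\]
The integration therefore gives
\[
    \int_\Omega g(t)^2\,dx\le\int_\Omega\Res_{ini}^2\,dx
    +\int_0^t\!\!\int_\Omega\big(D^2+\Res_{pde}^2\big)\,dx\,ds
    +\sum_{i=1}^3\int_0^t\!\!\int_{[0,1]^2}|v_i\,\Res_{bc,i}|\,|S_i|\,d\hat x_i\,ds .
\]
All integrands are non-negative, so we can multiply by $w^2$ and integrate in $v$. Applying the Cauchy--Schwarz inequality in $(s,\hat x_i,v)$ to the product of $v_iw^2\Res_{bc,i}$ and $S_i$, we find
\begin{equation}\label{eq:energy}
    E(t):=\|wg(t)\|_{L^2_{x,v}}^2\le\eta(t)+\int_0^t\|wD(s)\|_{L^2_{x,v}}^2\,ds .
\end{equation}
Here $\eta(t)$ is $\max(1,4C_\infty\sqrt{\mathcal T})$ times the large bracket in~\eqref{eq:main}, a nondecreasing function of $t$.

We may assume that $\eta(t)<\infty$. Since $|D|\le m_+$ and $wm_+\in L^2_v$, inequality~\eqref{eq:energy} shows that $E$ is bounded on $[0,t]$. By Lemma~\ref{lem:lip}, the integrand in~\eqref{eq:energy} is at most $A^2E(s)$. Gr\"onwall's inequality now yields $E(t)\le e^{A^2t}\eta(t)$, which proves~\eqref{eq:main}.
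\end{proof}

The convergence statements of~\cite[Corollaries~6 and~7]{kscl} follow as they do there. For fixed $\lambda_{bc},\lambda_{ini}>0$, the weighted loss of that paper is
\[
    \mathcal L_w(\tilde f)=\|w\,\Res_{pde}\|_{L^2_{t,x,v}}^2
    +\lambda_{bc}\sum_{i=1}^3\|v_iw^2\,\Res_{bc,i}\|_{L^2_{t,\hat x_i,v}}^2
    +\lambda_{ini}\|w\,\Res_{ini}\|_{L^2_{x,v}}^2 .
\]

\begin{corollary}[Convergence of the Solution and Its Moments]\label{cor:conv}
In the setting of Theorem~\ref{thm:main}, let $\mathcal L_w(\tilde f)\to0$ with $\tilde f\in\mathcal X_M$. Then, uniformly in $t\in[0,\mathcal T]$, we have $w\tilde f\to wf$ in the sense that $\|w(f-\tilde f)\|_{L^2_{x,v}}\to0$, and $\tilde f\to f$ in $L^q_{x,v}$ for $1\le q\le2$. The mass, momentum and energy densities of $\tilde f$ converge to those of $f$ in $L^1_x$.
\end{corollary}
\begin{proof}
The first claim is immediate from~\eqref{eq:main}. Moreover,
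\[
    \|g\|_{L^2_{x,v}}\le\|wg\|_{L^2_{x,v}},\qquad
    \|(1+|v|^2)g\|_{L^1_{x,v}}\le\big\|(1+|v|^2)/w\big\|_{L^2_v}\,\|wg\|_{L^2_{x,v}} .
\]
The second bound controls the moments, and interpolation between the two controls the $L^q$ norms.
\end{proof}

The following remarks concern the scope of the theorem and play no part in its proof.

\begin{Remark}[On the class of weights]\label{rem:cM}
In~\cite{kscl}, condition~\eqref{eq:weight} is imposed with $c=c_M$, where $c_M>0$ is a constant for which
\begin{equation}\label{eq:their_lemma}
    |\Mx[f]-\Mx[\tilde f]|\le L_M\,e^{-c_M|v|^2}\,\|f-\tilde f\|_{L^1_2}\qquad\text{for all }f,\tilde f\in\mathcal X_M .
\end{equation}
Every such constant satisfies $c_M<1/(2T)$, where $T=C_{T,\max}$. To see this, take one velocity profile of any element of $\mathcal X_M$, center it, and dilate it at fixed mass $\rho$ until its temperature is $T$. This does not increase its $L^2_v$ norm. The result and its translate by a vector $u$ with $|u|=C_{u,\max}$, both regarded as constant in $(t,x)$, belong to $\mathcal X_M$. Their Maxwellians differ in absolute value by
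\[
    \rho\,(2\pi T)^{-3/2}\,e^{-|v|^2/(2T)}\,\big|e^{(2u\cdot v-|u|^2)/(2T)}-1\big| .
\]
The last factor is unbounded in $v$, so~\eqref{eq:their_lemma} fails if $c_M\ge1/(2T)$. Thus Theorem~\ref{thm:main} covers every weight allowed in~\cite{kscl}, however $c_M$ is chosen. In particular, it covers $w=1+\alpha|v|^\beta$ with $\alpha>0$ and $\beta>7/2$.
\end{Remark}

\begin{Remark}[On the Knudsen number]\label{rem:kn}
If the relaxation term in~\eqref{eq:bgk} and in $\Res_{pde}$ is divided by $\Kn>0$, the right side of~\eqref{eq:pointwise} becomes $D^2/\Kn+\Kn\,\Res_{pde}^2$. The same proof gives~\eqref{eq:main} with $C_*=\max(1,\Kn,4C_\infty\sqrt{\mathcal T})\,e^{A^2\mathcal T/\Kn}$.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

In this paper, we reproved the weighted stability theorem of Ko, Son, Cho and Lee from three properties of the local Maxwellian: it reproduces the conserved moments, its logarithm is a collision invariant, and on the ansatz space it stays between two fixed envelopes. Equivalence of norms in dimension five turns these properties into the required Lipschitz bound, and a pointwise energy inequality completes the argument.

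As in~\cite{kscl}, the estimate is conditional on both functions lying in $\mathcal X_M$, and its constant is not uniform as $\Kn\to0$. On the other hand, the chain~\eqref{eq:chain} never uses a formula for the equilibrium in terms of the moments. It may therefore be useful for models whose equilibria are defined only implicitly, such as those of~\cite{mieussens}.

\begin{thebibliography}{10}

\bibitem{afg}
G.~W. Alldredge, M.~Frank, and J.~Giesselmann.
\newblock On the convergence of the regularized entropy-based moment method for kinetic equations.
\newblock {\em arXiv preprint arXiv:2105.10274}, 2021.

\bibitem{bgk}
P.~L. Bhatnagar, E.~P. Gross, and M.~Krook.
\newblock A model for collision processes in gases. {I}. {S}mall amplitude processes in charged and neutral one-component systems.
\newblock {\em Physical Review}, 94(3):511--525, 1954.

\bibitem{deryck}
T.~De~Ryck and S.~Mishra.
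\newblock Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning.
\newblock {\em Acta Numerica}, 33:633--713, 2024.

\bibitem{jeffreys}
H.~Jeffreys.
\newblock An invariant form for the prior probability in estimation problems.
\newblock {\em Proceedings of the Royal Society of London, Series A}, 186:453--461, 1946.

\bibitem{kscl}
G.~Ko, S.-J. Son, S.~Y. Cho, and M.-S. Lee.
\newblock A theory-guided weighted {$L^2$} loss for solving the {BGK} model via physics-informed neural networks.
\newblock {\em arXiv preprint arXiv:2604.04971}, 2026.

\bibitem{levermore}
C.~D. Levermore.
\newblock Moment closure hierarchies for kinetic theories.
\newblock {\em Journal of Statistical Physics}, 83:1021--1065, 1996.

\bibitem{mieussens}
L.~Mieussens.
\newblock Discrete velocity model and implicit scheme for the {BGK} equation of rarefied gas dynamics.
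\newblock {\em Mathematical Models and Methods in Applied Sciences}, 10(8):1121--1149, 2000.

\bibitem{oh}
J.~Oh, S.~Y. Cho, S.-B. Yun, E.~Park, and Y.~Hong.
\newblock Separable physics-informed neural networks for solving the {BGK} model of the {B}oltzmann equation.
\newblock {\em SIAM Journal on Scientific Computing}, 47(2):C451--C474, 2025.

\bibitem{parkyun}
S.~Park and S.-B. Yun.
\newblock The {B}oltzmann-{BGK} model with nontrivial collision frequency near vacuum.
\newblock {\em arXiv preprint arXiv:2609.24600}, 2026.

\bibitem{pp}
B.~Perthame and M.~Pulvirenti.
\newblock Weighted {$L^\infty$} bounds and uniqueness for the {B}oltzmann {BGK} model.
\newblock {\em Archive for Rational Mechanics and Analysis}, 125:289--295, 1993.

\bibitem{raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
\newblock Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
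\newblock {\em Journal of Computational Physics}, 378:686--707, 2019.

\bibitem{wang}
C.~Wang, S.~Li, D.~He, and L.~Wang.
\newblock Is {$L^2$} physics informed loss always suitable for training physics informed neural network?
\newblock {\em Advances in Neural Information Processing Systems}, 35:8278--8290, 2022.

\bibitem{yun}
S.-B. Yun.
\newblock Ellipsoidal {BGK} model near a global {M}axwellian.
\newblock {\em SIAM Journal on Mathematical Analysis}, 47(3):2324--2354, 2015.

\end{thebibliography}

\end{document}
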